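# The Hellinger Modulus and the Minimax Risk: Two-Stage Estimates and Curved Subfamilies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three density estimation problems, Donoho and Liu (1991) placed the asymptotic minimax risk between $4/5$ and $1$ times an explicit function of the Hellinger modulus of continuity. We strengthen their theorem in two ways.

(1) The same bounds hold for every bounded affine functional on every convex class of densities that satisfies one condition of Lindeberg type. This condition is weaker than their hypotheses, and it requires neither bounded densities nor a power-law modulus. It cannot be omitted.

(2) Suppose also that the modulus is asymptotically a power law with exponent in $(0,1)$, and that extremal pairs at different scales can be given a common midpoint. Then $4/5$ can be replaced by $6/7$. This applies to all three of their problems, and reduces the largest gap between the bounds from 25% to under 16.7%.

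The upper bound comes from a finite-sample inequality that assumes only convexity and affinity. It is attained by a two-stage estimate, and under our condition affine estimates may fail to attain it. The improved lower bound comes from a curved subfamily that passes through extremal pairs at several scales.

*Key words and phrases.* Minimax risk, modulus of continuity, linear functional, white noise model, hardest subproblem, two-stage estimation.

## 1. Introduction

We observe a sample $X_1,\dots,X_n$ from a density $f$, taken with respect to a $\sigma$-finite measure. The density belongs to a known convex class $\mathbf F$, and $T$ is an affine functional on $\mathbf F$. Write
$$R(n)=\inf_{\hat T}\sup_{f\in\mathbf F}E_f(\hat T-T(f))^2 .$$
With $H(f,g)=\|\sqrt f-\sqrt g\|_2$, the Hellinger modulus is
$$\omega(\varepsilon)=\sup\{|T(f)-T(g)|: f,g\in\mathbf F,\ H(f,g)\le\varepsilon\}.$$

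Put $\xi(r)=r^r(1-r)^{1-r}$. Donoho and Liu (1991; hereafter [DL]) proved that
$$\Big(\frac45+o(1)\Big)\,\xi(r)\frac{\omega^2(n^{-1/2})}4\ \le\ R(n)\ \le\ (1+o(1))\,\xi(r)\frac{\omega^2(n^{-1/2})}4 \tag{1.1}$$
under four hypotheses:

- $\omega(\varepsilon)\sim A\varepsilon^r$ with $0<r<1$.
- All densities in $\mathbf F$ are bounded by $M$.
- The $L_2$ modulus $\omega_2$ satisfies $\omega_2(2\sqrt M\varepsilon)\sim\omega(\varepsilon)$. This is their (3.8).
- The modulus is nearly attained by pairs whose ratio tends uniformly to 1. This is their (3.7).

They verified these hypotheses for a decreasing Lipschitz density, for a Sacks–Ylvisaker class, and for derivatives over local Sobolev classes.

The third hypothesis says, in effect, that the worst case occurs at the largest possible noise level. Section 6.4 of [DL] indicates that it can fail in natural problems. The factor $4/5$ is the price of bounding the risk below by that of a single line segment. We address both points. Define
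$$\Phi(n)=\sup_{\varepsilon>0}\frac{\omega^2(\varepsilon)}{4(1+n\varepsilon^2)} .$$
When $\omega(\varepsilon)\sim A\varepsilon^r$ with $0<r<1$, this is asymptotic to $\xi(r)\omega^2(n^{-1/2})/4$.

Our first result, Theorem 6(a), replaces all four hypotheses by a single condition (L), stated in Section 3. For bounded nonconstant $T$, it gives
$$\big(\tfrac45+o(1)\big)\Phi(n)\le R(n)\le(1+o(1))\Phi(n). \tag{1.2}$$
Condition (L) follows from the hypotheses of [DL]. It also holds for *every* such functional when $\mathbf F$ is an equicontinuous class on a compact space, bounded away from zero. In this generality the best affine estimate can have asymptotic risk larger than $\Phi(n)$, so the upper bound needs a different estimate.

Our second result, Theorem 6(b), assumes (L), a power-law modulus with $0<r<1$, and a common-midpoint condition (S). It gives
$$\Big(\frac67+o(1)\Big)\,\xi(r)\frac{\omega^2(n^{-1/2})}4\ \le\ R(n)\ \le\ (1+o(1))\,\xi(r)\frac{\omega^2(n^{-1/2})}4 . \tag{1.3}$$
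These assumptions hold in all three problems of [DL]. There the ratio of the upper bound to the lower bound was $1.178$, $1.243$ and $1.25$ respectively. It is now at most $7/6$ in each.

## 2. The white noise model

The constant $6/7$ is a Gaussian fact, so we start with the observation $Y(dt)=f(t)\,dt+\sigma W(dt)$. Let $T$ be linear, let $\mathbf F\subset L_2$ be convex and symmetric about $0$, and suppose that $\omega_2(\varepsilon)\sim A\varepsilon^r$ with $0<r<1$. By Corollary 3 of [DL], the minimax affine risk satisfies
$$R_A^*(\sigma)\sim\xi(r)\,\omega_2^2(2\sigma)/4\qquad(\sigma\to0).$$

Measure norms in units of $\sigma$, and $T$ in units of $\omega_2(2\sigma)/2$. In the limit, the largest value of $T$ on elements of norm $\nu$ is $\nu^r$. Let $g_1,\dots,g_K$ attain this value at norms $\nu_1<\dots<\nu_K$. Their convex combinations lie in the class, so
$$\|g_k\|=\nu_k,\qquad (1-\beta)\nu_j^r+\beta\nu_k^r\le\|(1-\beta)g_j+\beta g_k\|^r\quad(0\le\beta\le1). \tag{2.1}$$

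For the pair $g_k,g_{k+1}$, equality holds at $\beta=0$. Differentiating there gives
$$\nu_{k+1}^r-\nu_k^r\le r\nu_k^{r-2}\langle g_k,g_{k+1}-g_k\rangle .$$
Consequently
$$\|g_{k+1}-g_k\|^2\le d_k^2(r):=\nu_{k+1}^2-\nu_k^2-2\nu_k^2\,\frac{(\nu_{k+1}/\nu_k)^r-1}{r}. \tag{2.2}$$
Thus the modulus alone forces extremal elements at neighbouring scales to be close together. They form a curved family that is harder than any one segment bound reveals.

**Theorem 1.** *For each $r\in(0,1)$ there are $K\le4$ scales $0<\nu_1<\dots<\nu_K$ with the following property. Let $g_1,\dots,g_K\in\mathbf R^K$ satisfy (2.1), and observe $Y\sim N(\theta g_k,I)$ with $k$ and $\theta\in[-1,1]$ unknown. Then the minimax risk for estimating $\theta\nu_k^r$ is at least $\frac67\xi(r)$.*

The proof is in Section 4. To pass from this theorem to other models, we use the asymptotic minimax theorem [Le Cam (1986), Chapter 7] in the following form. Suppose experiments converge weakly to a Gaussian experiment, and the estimands converge pointwise to a bounded limit. Then the lower limit of the minimax quadratic risks is at least the minimax risk of the limit problem.

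**Corollary 2.** *In the white noise problem above, the minimax risk among all estimates is at least $(\frac67+o(1))R_A^*(\sigma)$ as $\sigma\to0$.*

*Proof.* Choose $f_k\in\mathbf F$ with $\|f_k\|\sim\sigma\nu_k$ and $T(f_k)\sim\nu_k^r\,\omega_2(2\sigma)/2$. Every sequence $\sigma\to0$ has a subsequence along which the Gram matrix of the $f_k/\sigma$ converges. Its limit is the Gram matrix of vectors satisfying (2.1). The subexperiments $\{\theta f_k\}$ therefore converge to the experiment of Theorem 1. $\square$

Theorem 1 rests on the following inequality, proved in Appendix A.

**Lemma 3.** *Let $g_1,\dots,g_K$ be distinct nonzero vectors. Observe $Y\sim N(\pm g_k,I)$, and estimate $\pm t_k$, where $t_k\ge0$. Take weights $1=c_0>c_1>\dots>c_K=0$. Take positive numbers $a_k,b_k$ such that $a_1=\|g_1\|$ and, for $k<K$,*
$$b_k+a_{k+1}\ge\|g_{k+1}-g_k\|,\qquad a_kb_k\ge\tfrac18 .$$
*Then the minimax risk is at least $(\sqrt8/3)\,U^2/Q^2$, where*
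$$U=\sum_{k=1}^K(c_{k-1}-c_k)\,t_k,$$
$$Q=\sum_{k=1}^K\Big[c_{k-1}^2e^{3a_k^2/4}+c_k^2e^{3b_k^2/4}-2c_{k-1}c_k\,e^{-3(a_k^2+6a_kb_k+b_k^2)/16}\Big]^{1/2}.$$

Since $c_K=0$, the value of $b_K$ plays no role.

## 3. Bounds for densities

In the density model, the variance of a linear statistic depends on $f$. [DL] replace this variance by a constant upper bound. We allow any upper bound that can be estimated accurately from the sample.

For $0<\tau\le1$, let $\mathcal K_\tau$ be the set of pairs $(\psi,\phi)$ of measurable functions such that:

- $|\psi|\le2$ and $0\le\phi\le4$;
- $\phi$ takes its values in an interval of length $\tau^2$;
- $\int\psi^2f\le\int\phi f$ for all $f\in\mathbf F$.

For $f,g\in\mathbf F$, define
$$D_\tau^2(f,g)=\sup_{(\psi,\phi)\in\mathcal K_\tau}\int\Big[\tfrac12\psi(f-g)-\tfrac18\phi(f+g)\Big].$$
Let $\omega_\tau$ be the modulus of $T$ with $D_\tau$ in place of $H$.

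It is convenient to write a pair $f,g$ as $\bar f(1\pm h)$, where $\bar f=(f+g)/2$ and $|h|\le1$. Put $\Delta^2(f,g)=\int\bar fh^2$. Since $H^2=2\int\bar f\,(1-\sqrt{1-h^2})$, we have
$$\Delta^2+\tfrac14\int\bar fh^4\ \le\ H^2\ \le\ \Delta^2+\int\bar fh^4 . \tag{3.1}$$

**Lemma 4.** *Let $f,g\in\mathbf F$.*

(a) *$\frac12\|f-g\|_1\le D_\tau\le\Delta\le H$. In particular, $\omega_\tau\ge\omega$.*

(b) *If $|h|\le\tau/2$, then $D_\tau=\Delta$.*

(c) *If all members of $\mathbf F$ are at most $M$ on a set $I$, then $D_\tau\ge\|f-g\|_{L_2(I)}/(2\sqrt M)$.*

(d) *The functions $\omega(\varepsilon)/\varepsilon^2$ and $\omega_\tau(\varepsilon)/\varepsilon^2$ are nonincreasing.*

*Proof.* Replacing $\phi$ by $\psi^2$ can only increase the integral. The resulting integrand is largest at $\psi=2h$, and the integral is then $\Delta^2$. This proves $D_\tau\le\Delta$, and also (b).

For the first inequality in (a), put $s=\|f-g\|_1$ and take $\psi=s\operatorname{sgn}(f-g)$, $\phi=s^2$. For (c), take $\psi=(f-g)1_I/M$ and the constant $\phi=M\int\psi^2\le2$.

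Finally, both $H^2$ and $D_\tau^2$ are convex in $g$ and vanish at $g=f$. Replacing $g$ by $(1-\beta)f+\beta g$ therefore multiplies them by at most $\beta$, and it multiplies $T(f)-T(g)$ by exactly $\beta$. This proves (d). $\square$

The following upper bound requires no regularity conditions.

**Theorem 5.** *Let $\mathbf F$ be convex and $T$ affine. Let $n,q\ge2$ be integers, and put $N=n-\lceil n/q\rceil$ and $\tau=q^{-3}$. Then*
$$R(n)\le\Big(1+\frac6q\Big)\sup_{0<\varepsilon\le5q/\sqrt N}\ \frac{\omega_\tau^2(\varepsilon)}{4(1+N\varepsilon^2)} . \tag{3.2}$$

The estimate that attains (3.2) works in two stages. Convex duality supplies a one-parameter family of affine estimates, each with a variance budget. If the true variance of such an estimate equals its budget, its risk is at most the supremum in (3.2). For every $f$, some member of the family, or a mixture of two neighbours, nearly meets its budget. A pilot sample identifies that member. The details are in Appendix B.

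We can now state our two conditions.

**(L)** For every $\tau\in(0,1]$, $\ \omega_\tau(\varepsilon)/\omega(\varepsilon)\to1$ as $\varepsilon\to0$.

**(S)** For every finite set of scales $\nu_k>0$, there are pairs $f_n(1\pm h_{n,k})$ in $\mathbf F$, with midpoint $f_n$ not depending on $k$, such that the $k$th pair has Hellinger distance asymptotic to $\nu_k/\sqrt n$ and difference in $T$ asymptotic to $\omega(\nu_k/\sqrt n)$.

Condition (L) is of Lindeberg type. In particular, it holds if the modulus is asymptotically unchanged when only test functions with $|\psi|\le\tau$ are allowed. Condition (S) asks for symmetry of the extremal pairs, not of the whole class.

**Theorem 6.** *Let $T$ be affine, bounded and nonconstant on the convex class $\mathbf F$, and assume* (L).

(a) *The bounds (1.2) hold.*

(b) *If also $\omega(\varepsilon)\sim A\varepsilon^r$ with $0<r<1$, then (1.1) holds. If in addition* (S) *holds, then so does (1.3).*

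This too is proved in Appendix B. By Lemma 4(d), $T$ is bounded as soon as $\omega$ is finite at one positive point.

**Corollary 7.** *Let $T$ be affine and let $\mathbf F$ be a convex class of densities bounded by $M$. Suppose that $\omega(\varepsilon)\sim A\varepsilon^r$ with $0<r<1$, and that $\omega_2(2\sqrt M\varepsilon)\sim\omega(\varepsilon)$. Then* (L) *and (1.1) hold.*

*Proof.* Lemma 4 gives $\omega(\varepsilon)\le\omega_\tau(\varepsilon)\le\omega_2(2\sqrt M\varepsilon)$. $\square$

So Theorem 6 contains (1.1), and hypothesis (3.7) of [DL] is not needed for it.

## 4. Calculations in the white noise model

We now prove Theorem 1, treating three ranges of $r$. Note that $6/7<0.8572$.

**4.1. Small exponents.** Let $r\le0.64$. Apply Lemma 3 with $K=1$, $\nu_1^2=4r/3$ and $t_1=\nu_1^r$. The resulting bound, divided by $\xi(r)$, is
$$\frac{\sqrt8}3\Big(\frac4{3e}\Big)^r(1-r)^{r-1}.$$
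This function is log-concave. It exceeds $0.942$ at $r=0$ and $0.863$ at $r=0.64$, so it exceeds $6/7$ throughout the range.

**4.2. Large exponents.** Let $r\ge0.94$, and again take $K=1$. Apply the van Trees inequality [Gill and Levit (1995)] with the prior density $\cos^2(\pi\theta/2)$, whose Fisher information is $\pi^2$. It bounds the risk below by $\nu_1^{2r}/(\nu_1^2+\pi^2)$. At $\nu_1^2=\pi^2r/(1-r)$, this equals $\pi^{2r-2}\xi(r)$. Finally, $\pi^{-0.12}>0.871$.

**4.3. Intermediate exponents.** We cover $[0.64,0.94]$ by the five intervals $[r_0,r_1]$ of Table 1. On each interval we apply Lemma 3 with the listed $\nu_k,b_k,c_k$, and with
$$t_k=\nu_k^r,\qquad a_1=\nu_1,\qquad a_{k+1}=d_k(r_0)-b_k .$$

For $t>1$, the quantity $(t^r-1)/r=\int_1^ts^{r-1}ds$ increases with $r$. Hence $d_k(r)\le d_k(r_0)$ for $r\ge r_0$. By (2.2), the distance hypothesis of Lemma 3 holds on the whole interval. In every row, $a_kb_k\ge1/8$.

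With these choices $Q$ does not depend on $r$. Set
$$E(r)=\frac{\sqrt8}3\,\frac{U^2(r)}{Q^2\,\xi(r)} .$$
We must show that $E(r)\ge6/7$.

The second derivative of $\log U(r)$ is the variance of $\log\nu_k$ under weights proportional to $(c_{k-1}-c_k)\nu_k^r$. Since $\nu_K/\nu_1<8$, it is at most $(\log8)^2/4<2$. On the other hand, $(\log\xi)''=1/(r(1-r))\ge4$. Thus $\log E$ is concave, and it suffices to evaluate $E$ at the two endpoints.

**Table 1.** *Parameters for Lemma 3. The first four columns are exact. The last two are rounded down.*

| $[r_0,r_1]$ | $\nu_1,\dots,\nu_K$ | $b_1,\dots,b_{K-1}$ | $c_1,\dots,c_{K-1}$ | $d_k(r_0)$ | $Q$ | $E(r_0)$ | $E(r_1)$ |
|---|---|---|---|---|---|---|---|
| [.64, .71] | .85, 2.6 | 1.22 | .2 | 1.9177 | 1.5664 | .876 | .859 |
| [.71, .75] | .87, 2.65, 4.5 | 1.2, 1.45 | .28, .02 | 1.9225, 2.0493 | 1.7345 | .865 | .859 |
| [.75, .80] | .9, 2.75, 4.65 | 1.16, 1.4 | .36, .04 | 1.9800, 2.0792 | 1.9424 | .861 | .859 |
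| [.80, .87] | .92, 2.8, 4.75 | 1.12, 1.3 | .48, .09 | 1.9887, 2.0995 | 2.2697 | .860 | .860 |
| [.87, .94] | .95, 2.9, 4.85, 6.8 | 1.08, 1.2, 1.35 | .65, .24, .045 | 2.0259, 2.0502, 2.0579 | 2.9893 | .878 | .882 |

Each entry is a finite expression in powers and exponentials; no numerical integration is involved. For example, in the third row the three terms of $Q$ are $1.42929$, $0.46554$ and $0.04755$. Also $U(0.8)=1.44386$ and $\xi(0.8)=0.60629$, which gives $E(0.8)\approx0.8593$.

All ten endpoint values exceed $6/7$. This proves Theorem 1. $\square$

## 5. Application to density estimation

**5.1. The three problems of [DL].** Fix $M$, $C$ and $\delta$ with $2M\delta<1$, and let $I=[-\delta,\delta]$. In each problem, $\mathbf F$ consists of the Lebesgue densities that are bounded by $M$ and satisfy a condition on $I$. The bound by $M$ may be imposed on $I$ only or everywhere.

1. $f$ is decreasing on $I$ with Lipschitz constant $C$, and $T(f)=f(0)$. Here $r=2/3$.
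2. For some $b$, $|f(t)-f(0)-bt|\le t^2/2$ on $I$, and $T(f)=f(0)$. Here $r=4/5$.
3. $f^{(m-1)}$ is absolutely continuous on $I$ with $\|f^{(m)}\|_{L_p(I)}\le C$, and $T(f)=f^{(k)}(0)$. Here $1\le p\le\infty$, $0\le k<m-1/p$, and $r=(m-k-1/p)/(m+1/2-1/p)$.

**Theorem 8.** *In each of these problems, $\omega(\varepsilon)\sim A\varepsilon^r$ for some $A>0$, and* (L) *and* (S) *hold. Hence (1.3) holds.*

*Proof.* In each case we find a constant $a>0$ with two properties.

(i) If $u=(f-g)/2$ with $f,g\in\mathbf F$, then $|T(u)|\le(a+o(1))\|u\|_{L_2(I)}^r$ as $\|u\|_{L_2(I)}\to0$.

(ii) For each $\eta>0$ there are bumps $u_s$, defined for small $s>0$, with $\|u_s\|_2=s$ and $T(u_s)\ge(a-\eta)s^r$. As $s\to0$, their supports shrink to $\{0\}$ and $\|u_s\|_\infty\to0$. They have Lipschitz constant $C/2$ in problem 1, and they satisfy the stated smoothness condition in problems 2 and 3.

*Problem 1.* Here $u$ has Lipschitz constant $C/2$, so $|u(t)|\ge(|u(0)|-C|t|/2)_+$ on $I$. The triangles $(w-C|t|/2)_+$ serve as the bumps, and $a=(3C/4)^{1/3}$.

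*Problem 2.* The even part of $u$ has absolute value at least $(|u(0)|-t^2/2)_+$ on $I$. The parabolas $(w-t^2/2)_+$ serve as the bumps, and $a=(15/(16\sqrt2))^{2/5}$.

*Problem 3.* Let $a=\mathcal AC^{1-r}$, where $\mathcal A$ is the best constant in Gabushin's (1967) inequality on the line,
$$|v^{(k)}(0)|\le\mathcal A\|v\|_2^r\,\|v^{(m)}\|_p^{1-r}.$$
Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ near $0$. Leibniz's rule and the interpolation inequality for intermediate derivatives on an interval give, for every $\eta>0$ and $\ell>0$,
$$\|(\chi(\cdot/\ell)v)^{(m)}\|_p\le(1+\eta)\|v^{(m)}\|_{L_p[-\ell,\ell]}+c_\eta\,\ell^{1/p-m-1/2}\|v\|_{L_2[-\ell,\ell]} .$$
Taking $\ell=\delta$ and $v=u$ proves (i). Letting $\ell\to\infty$ shows that $\mathcal A$ is approached by compactly supported functions $v$. Rescale such a $v$ to $\alpha v(t/b)$, with $L_2$ norm $s$ and with $m$th derivative of $L_p$ norm $C$. Then $b\to0$ and $\alpha\asymp b^{m-1/p}\to0$, which proves (ii).

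By (i) and Lemma 4(c), in every case,
$$\omega(\varepsilon)\le\omega_\tau(\varepsilon)\le(2a+o(1))M^{r/2}\varepsilon^r . \tag{5.1}$$

For the reverse inequality, take $M'<M$ close to $M$ and let $J=[-1/(2M'),1/(2M')]$. In problems 2 and 3, let $f_0=M'1_J$. In problem 1, let
$$f_0(t)=\big[M'-\tfrac C2\max(-\beta,\min(t,\beta))\big]1_J(t),$$
with $\beta>0$ small. Put $\tilde u_s=u_s-M'(\int u_s)1_J$. Because the supports shrink, $\int u_s=o(s)$.

For small $s$, both functions $f_0\pm\tilde u_s$ lie in $\mathbf F$. By (3.1), their Hellinger distance is asymptotic to $s/\sqrt{M'}$. Their difference in $T$ is at least $2(a-\eta+o(1))s^r$.

Letting $\eta\to0$ and $M'\to M$ shows that (5.1) is asymptotically an equality. This proves the power law and (L). The midpoint $f_0$ does not depend on $s$, so letting $\eta\to0$ and $M'\to M$ sufficiently slowly with $n$ also proves (S). $\square$

**5.2. Equicontinuous classes.** For a large family of classes, (L) can be checked without computing any modulus.

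**Theorem 9.** *Let the sample space be a compact metric space, carrying a finite Borel measure of full support. Let $\mathbf F$ be convex, equicontinuous and bounded below by a positive constant. Then* (L) *and (1.2) hold for every bounded nonconstant affine functional.*

*Proof.* If $D_\tau(f,g)\to0$, then $\|f-g\|_1\to0$ by Lemma 4(a). Balls of a fixed radius have measure bounded away from zero, so equicontinuity gives $\|f-g\|_\infty\to0$. Hence $h\to0$ uniformly.

By Lemma 4(b) and (3.1), $H=(1+o(1))D_\tau$. Lemma 4(d) now gives
$$\omega_\tau(\varepsilon)\le\omega\big((1+o(1))\varepsilon\big)\le(1+o(1))\,\omega(\varepsilon).\qquad\square$$

**5.3. A problem in which affine estimates fall short.** Let $I=[-1/8,1/8]$. Let $\mathbf F$ consist of the densities on $[-1,1]$ that are at least $1/10$, have Lipschitz constant at most $100$, and have Lipschitz constant at most $1-f(0)$ on $I$. Take $T(f)=f(0)$. This class is convex, and Theorem 9 applies.

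For $f,g\in\mathbf F$, put
$$w=|f(0)-g(0)|,\qquad y=\tfrac12(f(0)+g(0)),\qquad c=\max\{2(1-y),\,8w\}.$$
On $|t|\le w/c$, we have $|f-g|\ge w-c|t|$ and $f,g\le y+2w$. Therefore, as $H\to0$,
$$w^3\le6c(y+2w)H^2\le(3+o(1))H^2 .$$
It follows that
$$\limsup n^{2/3}R(n)\le\limsup n^{2/3}\Phi(n)\le48^{-1/3}<0.276 .$$

Now consider an affine estimate $e+n^{-1}\sum\psi(X_i)$ with maximum risk $R_A$. Choose $f_1\in\mathbf F$ equal to $1$ on $I$. Choose $f_0\in\mathbf F$ equal to $1/9$ on $I$, at least $1/9$ everywhere, and with Lipschitz constant at most $50$.

Let $u$ be $(w-\frac56|t|)_+$ minus its average over $[-1,1]$, where $w^3=5/n$. For large $n$ we have $f_0\pm u\in\mathbf F$, and $n\int u^2/f_1\to4$.

The biases at $f_0\pm u$ give $|u(0)-\int\psi u|\le\sqrt{R_A}$. The variance at $f_1$ and the Cauchy–Schwarz inequality give $|\int\psi u|\le(2+o(1))\sqrt{R_A}$. Hence
$$\liminf n^{2/3}R_A\ge5^{2/3}/9>0.324 .$$
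So no sequence of affine estimates attains the upper bound in (1.2) for this problem.

## 6. Discussion

**6.1. Relation to other work.** The modulus formula and the hardest one-dimensional subproblem come from [DL]. They are developed further for Gaussian models by Donoho (1994) and, as a bias–variance tradeoff, by Low (1995). The constant relating affine and minimax risk for a bounded normal mean was introduced by Ibragimov and Has'minskii (1984). Its bound $5/4$ is due to Donoho, Liu and MacGibbon (1990) and to Feldman and Brown (see [DL]).

For general convex classes, the closest results are those of Juditsky and Nemirovski (2009), for confidence statements, and Polyanskiy and Wu (2019), for squared error. The latter determine $R(n)$ through a $\chi^2$ modulus, within a factor $(1+\sqrt e)^2\approx7$, under compactness assumptions. Both papers obtain an affine estimate from a minimax theorem, and we borrow that device. Choosing a bandwidth from a pilot estimate goes back at least to Woodroofe (1970). The new element in Theorem 5 is a family of affine estimates with variance budgets. It makes a pilot choice possible in an arbitrary convex class, at a cost of $1+6/q$.

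Lemma 3 is a covariance inequality of the general type described by Weinstein and Weiss (1988). It is related to the constrained risk inequality of Brown and Low (1996) and to its iteration by Low (2010). Other work on constants in pointwise lower bounds includes Brown and Low (1991), Takatsu and Kuchibhotla (2024) and Young (2026). Young's bound also takes the form of a linear expression divided by an integral of norms.

An inequality applied to a single segment cannot exceed the minimax risk of that segment. Our gain comes from (2.2), which controls a curved family using only the modulus. We know of no published improvement on $4/5$ that is valid for all exponents.

**6.2. When (L) fails.** The upper bounds in (1.1) and (1.2) are false for some convex classes. Let $\mathbf F$ be the set of densities on the line with $\int|x|^{4/3}f\le1$, and let $T$ be the mean.

With $z=1-\sqrt{1-h^2}$, we have $h^4=z^2(2-z)^2\le\frac{16}{27}\cdot2z$. Hölder's inequality then gives
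$$\tfrac12|T(f)-T(g)|\le\Big(\int\bar fh^4\Big)^{1/4}\le\Big(\frac{16}{27}\Big)^{1/4}H^{1/2}.$$
Consider pairs that put mass $1-\alpha$ near $0$ and masses $\alpha(1\pm h)/2$ near the two points $\pm\alpha^{-3/4}$, in opposite orders. With $h^2=8/9$, these pairs approach equality. Thus $r=1/2$ and $\sqrt n\,\Phi(n)\to2/\sqrt{27}<0.385$.

Now take $h=1$ and $\alpha=1/(2n)$. With probability $(1-\alpha)^n$, the sample carries no information about which member of the pair is true. Hence
$$\liminf\sqrt n\,R(n)\ge(2e)^{-1/2}>0.428 .$$

**6.3. What remains.** We have not determined the limit of $R(n)/\Phi(n)$ in the problems of Section 5. Neither constant in (1.3) is claimed to be optimal. Indeed, Sacks and Strawderman (1982) showed that minimax linear estimates can be improved in related problems. We do not know whether (S) is needed for the constant $6/7$.

## Appendix A. Proof of Lemma 3

Write $p_k$ for the $N(g_k,I)$ density. We introduce auxiliary normal densities $\gamma_0,\dots,\gamma_{K-1}$.

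- The density $\gamma_0$ is centred at $0$. It has variance $2/3$ in the direction of $g_1$, and variance $1$ in the orthogonal directions.
- For $1\le k<K$, the density $\gamma_k$ is centred at the point dividing $[g_k,g_{k+1}]$ in the ratio $b_k:a_{k+1}$. It has variance $2/3$ along that segment, and variance $1$ in the orthogonal directions.

Let $\hat t$ be an estimate with maximum risk $R<\infty$. By symmetry and convexity of the loss, we may take $\hat t$ to be odd. Then $\int\hat t\,\gamma_0=0$. Telescoping, followed by the Cauchy–Schwarz inequality, gives
$$U=\sum_{k=1}^K\int(t_k-\hat t)(c_{k-1}\gamma_{k-1}-c_k\gamma_k)\le\sqrt R\,\sum_{k=1}^K\Big[\int\frac{(c_{k-1}\gamma_{k-1}-c_k\gamma_k)^2}{p_k}\Big]^{1/2}. \tag{A.1}$$

To evaluate the integrals, put
$$\ell_a(x)=\sqrt{3/2}\,\exp\big(-\tfrac14x^2+\tfrac32ax-\tfrac34a^2\big).$$
Under $p_k$, we have $\gamma_{k-1}/p_k=\ell_a(Z)$ and $\gamma_k/p_k=\ell_b(Z')$ for some $0\le a\le a_k$ and $0\le b\le b_k$. Here $Z$ and $Z'$ are projections of $Y-g_k$ on unit vectors. They are standard normal, with some correlation $\varrho$. A Gaussian integration gives
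$$J(\varrho,a,b):=E\,\ell_a(Z)\ell_b(Z')=\Big(1-\frac{\varrho^2}9\Big)^{-1/2}\exp\frac{9\varrho ab-\frac32\varrho^2(a^2+b^2)}{9-\varrho^2}.$$

Let $\kappa=3/\sqrt8$. The two square terms in (A.1) are controlled by
$$J(1,a,a)=\kappa e^{3a^2/4}\le\kappa e^{3a_k^2/4},$$
and by the same bound with $b$ in place of $a$. For the cross term,
$$J(\varrho,a,b)\ge J(-|\varrho|,a_k,b_k)\ge J(-1,a_k,b_k)=\kappa\,e^{-3(a_k^2+6a_kb_k+b_k^2)/16}.$$
The first inequality is immediate from the formula. The second holds because, for $0\le s\le1$,
$$\frac{d}{ds}\log J(-s,a_k,b_k)\le\frac s{9-s^2}-a_kb_k\le\frac18-a_kb_k\le0 .$$
Thus (A.1) gives $U\le\sqrt{R\kappa}\,Q$, as required. $\square$

## Appendix B. Proofs for the density model

**B.1. A family of affine estimates.** We begin the proof of Theorem 5. If the supremum in (3.2) is infinite, there is nothing to prove. If it is zero, $T$ is constant by Lemma 4(d). We may therefore rescale $T$ so that the supremum equals $1$.

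For $0<\lambda\le q$, put
$$B_\lambda=\min\{1,\,1/(2\lambda)\},\qquad V_\lambda=1-B_\lambda^2 .$$

**Lemma B.1.** *For each such $\lambda$, there are a pair $(\psi,\phi)\in\mathcal K_\tau$ and a constant $e$ with the following property. Set*
$$T_\lambda=e+\frac1{4\lambda}\sum_{i=1}^N\psi(X_i),\qquad v_\lambda(f)=\frac N{16\lambda^2}\int\phi f .$$
*Then, for all $f\in\mathbf F$, we have $\operatorname{Var}_fT_\lambda\le v_\lambda(f)$ and*
$$|E_fT_\lambda-T(f)|\le B_\lambda+\lambda\,(V_\lambda-v_\lambda(f)). \tag{B.1}$$

*Proof.* For $f,g\in\mathbf F$, put $x=ND_\tau^2(f,g)$ and $t=|T(f)-T(g)|/2$. If $x\le25q^2$, the normalization gives $t\le\sqrt{1+x}$. If $x>25q^2$, Lemma 4(d) gives
$$t\le\frac{x\sqrt{1+25q^2}}{25q^2}\le\frac x{4q}.$$
In both cases,
$$t\le B_\lambda+\lambda V_\lambda+\frac x{4\lambda}. \tag{B.2}$$
Indeed, the right side equals $\lambda+(1+x)/(4\lambda)$ when $\lambda\ge1/2$, and is at least $1+x/2$ when $\lambda\le1/2$.

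The set $\mathcal K_\tau$ is convex and weak-star compact in $L_\infty\times L_\infty$. Its last constraint is closed because $\int\psi^2f$ is weak-star lower semicontinuous. Consider
$$\Lambda=\frac{T(f)-T(g)}2-\frac N{4\lambda}\int\Big[\tfrac12\psi(f-g)-\tfrac18\phi(f+g)\Big].$$
This is affine and continuous in $(\psi,\phi)$, and affine in $(f,g)$. Fan's (1953) minimax theorem needs compactness on one side only, so
$$\min_{\mathcal K_\tau}\ \sup_{\mathbf F\times\mathbf F}\Lambda=\sup_{\mathbf F\times\mathbf F}\ \min_{\mathcal K_\tau}\Lambda\le B_\lambda+\lambda V_\lambda ,$$
where the inequality is (B.2).

Fix a minimizer $(\psi,\phi)$, and put $a(f)=T(f)-\frac N{4\lambda}\int\psi f$. The last display says that
$$\sup_{\mathbf F}(a+\lambda v_\lambda)+\sup_{\mathbf F}(-a+\lambda v_\lambda)\le2(B_\lambda+\lambda V_\lambda).$$
Let $e$ be half the first supremum minus half the second. Then $|a-e|+\lambda v_\lambda\le B_\lambda+\lambda V_\lambda$, which is (B.1). The variance bound follows from $\int\psi^2f\le\int\phi f$. $\square$

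**B.2. The pilot stage and the proof of Theorem 5.** Apply Lemma B.1 at $\lambda_j=j/q$ for $1\le j\le q^2$, and index the resulting objects by $j$. Since the left side of (B.1) is nonnegative,
$$v_j\le V_j+B_j/\lambda_j\le2\max(1,\lambda_j^{-1}). \tag{B.3}$$

Let $\hat v_j$ be $N/(16\lambda_j^2)$ times the average of $\phi_j$ over the remaining $n-N\ge n/q$ observations. Put $\zeta_j=\hat v_j-v_j$. The function $\phi_j$ is nonnegative and takes its values in an interval of length $\tau^2$. Hence $\operatorname{Var}_f\phi_j\le\tau^2\int\phi_jf$, and so
$$E\zeta_j^2\le\frac{q\tau^2v_j}{16\lambda_j^2}.$$
Set $Z=\max_j\max(1,\lambda_j)|\zeta_j|$. By (B.3) and $\tau=q^{-3}$,
$$EZ^2\le\frac{q\tau^2}8\sum_j\max(1,\lambda_j^{-3})\le\frac{q\tau^2}8\,(q^2+1.21q^3)\le\frac1{4q^2}. \tag{B.4}$$

Let $s_j=V_j-\hat v_j$ be the estimated unused variance budget. Then $s_j\le1$ for all $j$. Also $s_1\le0$, because $V_1=0$. We choose probability weights $(p_j)$ as follows.

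*Case 1: some $s_j$ is nonnegative.* Take the first such $j$. If $j=1$, put $p_1=1$. Otherwise put weights on $j-1$ and $j$ so that $\sum p_is_i=0$. In either event,
$$\sum p_i\lambda_is_i\le1/q,\qquad \sum p_iv_i\le\sum p_iV_i+Z .$$

*Case 2: all $s_j$ are negative.* Put all the weight on $j=q^2$, where $\lambda_j=q$. Then $\sum p_i\lambda_is_i<0$. By (B.3), $\sum p_iv_i\le\sum p_iV_i+1/q$.

Our estimate is $\hat T=\sum p_jT_j$. The weights depend only on the pilot observations, which are independent of the $T_j$. Write
$$\bar B=\sum p_jB_j,\qquad\bar V=\sum p_jV_j,\qquad y=1/q+Z .$$

Condition on the pilot observations. Since $V_j-v_j=s_j+\zeta_j$, (B.1) shows that the conditional bias is at most $\bar B+y$ in absolute value. By convexity of the variance, the conditional variance is at most $\sum p_jv_j\le\bar V+y$.

Now $\bar B\le1$, and $\bar B^2+\bar V\le1$ by Jensen's inequality. Using (B.4), we obtain
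$$E_f(\hat T-T(f))^2\le1+3Ey+Ey^2\le1+\frac9{2q}+\frac9{4q^2}\le1+\frac6q .\qquad\square$$

**B.3. Convergence to Gaussian experiments.**

**Lemma B.2.** *Suppose that $f_n(1\pm h_{n,k})\in\mathbf F$ for $k=1,\dots,K$, and that*
$$n\int f_nh_{n,j}h_{n,k}\to\langle g_j,g_k\rangle,\qquad n\int f_nh_{n,k}^4\to0 .$$
*Then the experiments of $n$ observations from $f_n(1+\theta h_{n,k})$, with $|\theta|\le1$ and $k\le K$, converge weakly to the experiment $N(\theta g_k,I)$.*

*Proof.* Under $f_n$, the variables $h_{n,k}(X_i)$ have mean zero. By Lyapunov's theorem, their sums over $i$ are jointly asymptotically normal, with covariances $\langle g_j,g_k\rangle$. The fourth-moment condition also gives, in probability,
$$\max_i|h_{n,k}(X_i)|\to0,\qquad\sum_ih_{n,k}^2(X_i)\to\|g_k\|^2 .$$
The log-likelihood ratio is therefore
$$\theta\sum_ih_{n,k}(X_i)-\tfrac12\theta^2\|g_k\|^2+o_P(1).\qquad\square$$

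**B.4. Proof of Theorem 6(a).** Fix $q$. By (L), the supremum in (3.2) is at most $(1+o(1))(n/N)\Phi(n)$. Hence
$$\limsup\frac{R(n)}{\Phi(n)}\le\Big(1+\frac6q\Big)\frac q{q-1}.$$
Letting $q\to\infty$ proves the upper bound.

For the lower bound, we use the following result [Donoho, Liu and MacGibbon (1990)]. The minimax risk for estimating $\theta\in[-1,1]$ from an $N(\theta\nu,1)$ observation is at least $\frac45(1+\nu^2)^{-1}$.

Choose pairs $f_n(1\pm h_n)$ in $\mathbf F$ whose difference $2t_n$ in $T$ satisfies
$$\frac{t_n^2}{1+nH_n^2}\sim\Phi(n).$$
Here $H_n$ and $\Delta_n$ denote the two distances between the members of the $n$th pair. Passing to subsequences, we may assume that $nH_n^2$ has a limit in $[0,\infty]$.

*Suppose that $nH_n^2\to\nu^2<\infty$.* By Lemma 4(a) and (L),
$$2|t_n|\le\omega_1(\Delta_n)\le(1+o(1))\,\omega(\Delta_n),$$
where $\omega_1$ is $\omega_\tau$ at $\tau=1$. Thus $t_n^2/(1+n\Delta_n^2)\le(1+o(1))\Phi(n)$. Since $\Delta_n\le H_n$, this forces $n\Delta_n^2\to\nu^2$.

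By (3.1), $n\int f_nh_n^4\to0$. Lemma B.2 and the asymptotic minimax theorem now give
$$R(n)\ge\big(\tfrac45+o(1)\big)\frac{t_n^2}{1+\nu^2}=\big(\tfrac45+o(1)\big)\Phi(n).$$

*Suppose instead that $nH_n^2\to\infty$.* By (3.1), $\Delta_n^2\ge H_n^2/2$. Fix $\nu>0$, and replace $h_n$ by $\beta_nh_n$, where $\beta_n=\nu/(\sqrt n\,\Delta_n)\to0$. Then
$$n\int f_n(\beta_nh_n)^2=\nu^2,\qquad n\int f_n(\beta_nh_n)^4\le\beta_n^2\nu^2\to0,$$
and $\beta_n^2t_n^2\ge(\nu^2+o(1))\Phi(n)$. The same argument gives
$$\liminf\frac{R(n)}{\Phi(n)}\ge\frac45\cdot\frac{\nu^2}{1+\nu^2}.$$
Letting $\nu\to\infty$ completes the proof. $\square$

**B.5. Proof of Theorem 6(b).** Put $W_n=\omega(n^{-1/2})/2$. We have $\sup_\nu\nu^{2r}/(1+\nu^2)=\xi(r)$. Values of $\varepsilon$ bounded away from zero contribute only $O(1/n)$ to $\Phi(n)$. Hence $\Phi(n)\sim\xi(r)W_n^2$, and (1.1) follows from part (a).

Now assume (S), and apply it at the scales of Theorem 1. Order each pair so that
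$$T\big(f_n(1+h_{n,k})\big)-T(f_n)\sim\nu_k^rW_n .$$
Let $\Delta_{n,k}$ be the $\Delta$-distance of the $k$th pair. As in Section B.4, (L) gives
$$\omega(\nu_k/\sqrt n)\le(1+o(1))\,\omega(\Delta_{n,k}).$$
The power law and the inequality $\Delta\le H$ force $n\Delta_{n,k}^2\to\nu_k^2$. Then (3.1) gives $n\int f_nh_{n,k}^4\to0$.

Pass to a subsequence along which $n\int f_nh_{n,j}h_{n,k}\to\langle g_j,g_k\rangle$ for some vectors $g_k\in\mathbf R^K$. These vectors satisfy $\|g_k\|=\nu_k$.

Fix $\beta\in[0,1]$, and put $h=(1-\beta)h_{n,j}+\beta h_{n,k}$. By convexity, $f_n(1\pm h)\in\mathbf F$. By (3.1), $\sqrt n$ times the Hellinger distance of this pair tends to $\|(1-\beta)g_j+\beta g_k\|$. Its difference in $T$ is asymptotic to
$$2W_n\big[(1-\beta)\nu_j^r+\beta\nu_k^r\big].$$
Comparing this with the modulus proves (2.1).

By Lemma B.2, the subexperiments $f_n(1+\theta h_{n,k})$ converge to the experiment of Theorem 1. The estimands $(T-T(f_n))/W_n$ converge to $\theta\nu_k^r$. The asymptotic minimax theorem gives $\liminf R(n)/W_n^2\ge\frac67\xi(r)$ along this subsequence. Every subsequence contains a further subsequence of this kind, so (1.3) follows. $\square$
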